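# Fair Information Spread on Sparse Block Models without Community Labels

Claude

*Autonomous unpublished manuscript*

## Abstract

A message seeded in a social network often reaches some communities better than others. Fair seeding methods correct this using community labels, which cannot be estimated consistently when the network is sparse. We ask how much fairness the unlabeled network alone can provide. Our main setting is a block model with $n$ nodes and bounded expected degrees, $M$ seeds with $1\ll M\ll n$, and a fixed number of cascade steps on an independent draw from the model.

For the assortative planted partition model with uniform transmission, we find the exact optimal one-step maximin coverage over all seeding rules. When expected degrees are unequal, equal one-step coverage is attainable if and only if the logarithmic mean of the two smallest distinct excess within-community degrees is at least one. This percolation threshold does not involve the density of background edges, so it can be met arbitrarily far below the Kesten–Stigum threshold. Strictly above it, if these degrees are all distinct, a linear-time rule approximates every allocation available with labels.

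For degree-corrected block models with known generic parameters, we give a sufficient condition for matching a planner who knows the labels, again independent of the background. Under it, with positive edge rates, we find the optimal exponent for the fraction of misplaced seeds. For any stochastic block model with slowly growing background and a polynomial budget, we give inner and outer bounds on the attainable allocations, which coincide under an explicit no-tie condition.

## 1 Introduction

Public health campaigns often inform a few people and rely on them to tell others. Choosing these *seeds* so that the message travels as far as possible is the influence maximization problem, studied under the independent cascade model by Kempe et al. (2003). When the population consists of communities of different densities, the most efficient seeds may leave some communities largely uninformed.

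Stoica and Chaintreau (2019) study such disparities for standard seeding heuristics. Tsang et al. (2019) address them through maximin and diversity constraints, and Rahmattalabi et al. (2021) through concave welfare functions. Du et al. (2026) relate equal access to equal outcomes for graph-independent seeding on balanced block models. These works take group membership as given. Fish et al. (2019) avoid labels by protecting the worst-off individual, and Hashimoto et al. (2018) do so in prediction by protecting every large subpopulation. Neither aims to equalize outcomes across particular hidden groups.

Mesner, Levina and Zhu (2023) point out that sensitive attributes are often missing or misreported, and propose obtaining the groups from the network itself. They fit a block model, optimize a combination of coverage and entropy, and place seeds within estimated communities. Their guarantees treat the labels as known. This leaves open whether fair spread is possible when the labels cannot be recovered.

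The theory of community detection does not settle the question. With bounded degrees, a positive fraction of nodes is always misclassified. For two symmetric communities, beating chance is possible exactly above the Kesten–Stigum threshold, where the squared signal exceeds the average degree (Decelle et al., 2011; Massoulié, 2014; Mossel et al., 2015, 2018). When expected degrees differ, local neighborhoods carry some information about labels. Zhang et al. (2016) analyze this case by the cavity method, and Mossel and Xu (2016) find the optimal error for two equal-sized communities of growing degree. Li and Peel (2026) study the detectability of minority communities. All of these results concern typical nodes, whereas a planner needs only a few nodes and may choose them.

### 1.1 Our Contribution

We compare seeding rules that see only the network with an oracle that also sees the labels. The budget satisfies $1\ll M\ll n$ and the number of steps is fixed. Except in Corollary 7, the message spreads on an independent draw from the model.

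Our main result, Theorem 4, concerns the assortative planted partition model. Each node has on average $b$ background contacts, and a member of community $k$ has $x_k$ further contacts inside its own community. For uniform transmission we obtain a closed formula for the best one-step coverage of the worst-off community. If $x_1<x'$ are the two smallest distinct values among the $x_k$, equal one-step coverage is attainable without labels exactly when

$$\frac{x'-x_1}{\log x'-\log x_1}\ \ge\ 1 .$$

Below this threshold, every label-free rule leaves a coverage gap at every deadline. Strictly above it, if the $x_k$ are distinct, labels are asymptotically worth nothing for any continuous objective. The condition holds whenever all $x_k>1$, that is, whenever each community's own edges percolate. By contrast, the Kesten–Stigum condition requires a signal of order $\sqrt b$.

Theorem 5 extends the positive result to generic degree-corrected block models with known parameters, under a sufficient condition that is also independent of the background. Theorem 6 gives the optimal error exponent under that condition when all edge rates are positive. Theorem 8 treats an arbitrary stochastic block model with slowly growing $b$ and a polynomial budget. Barring certain ties, each additional factor of $b$ in $\log(n/M)$ lets the planner use exactly one more generation of neighbors.

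## 2 Background and notation

There are $n$ nodes and a fixed number $K\ge2$ of communities. Node $i$ has label $c_i$ and degree $D_i$ in the observed adjacency matrix $A$, and $C_k=\{i:c_i=k\}$. We write $\mathbf 1$ for the vector of ones and $e_k$ for the $k$th unit vector, and apply scalar functions to vectors coordinatewise. Throughout, $M\to\infty$ and $L:=\log(n/M)\to\infty$. The positive constants $c,C$ do not depend on $n$.

### 2.1 Network Models

We use the degree-corrected stochastic block model (DCSBM) of Karrer and Newman (2011). Labels are drawn independently from a positive probability vector $\pi$. Degree parameters $\theta_i$ are drawn independently of each other and of the labels from a law $\nu$ with mean 1 and compact support in $(0,\infty)$. Let $\bar\theta$ be the largest point of the support and let $\kappa=\mathbb E\theta^2$. Given these variables, edges are independent with

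$$\mathbb P(A_{ij}=1)=\theta_i\theta_jQ_{c_ic_j}/n,$$

where $Q$ is symmetric and nonnegative. It is fixed except in Section 5.3. Put $T=Q\operatorname{diag}(\pi)$, so that $d=T\mathbf 1$ lists the expected degrees. The stochastic block model (SBM) is the case $\theta\equiv1$.

The *planted partition model* is the SBM with

$$Q_{kl}=b+I(k=l)\,x_k/\pi_k,\qquad b\ge0,\quad 0<x_1\le\dots\le x_K .$$

We call $x_k$ the *excess degree* of community $k$. Here $(Tg)_k=b\,\pi^\top g+x_kg_k$. This family contains every assortative two-community SBM and all three SBM designs simulated by Mesner et al. (2023).

### 2.2 Information Transmission Models

As in Mesner et al. (2023), we evaluate spread under the model, regarding $A$ as one sample of a population's contacts. Given the labels and degree parameters, a newly activated node $j$ activates node $i$ with probability $\theta_i\theta_jB_{c_ic_j}/n$, independently of $A$ and of other attempts. The fixed matrix $B$ is nonnegative with positive diagonal. Transmission is *uniform* if $B=\beta Q$ for some $\beta>0$.

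Fix a deadline $t\ge1$. For a set $S$ of $M$ seeds, let $q_k(S)$ be the expected number of nodes of $C_k$ activated in steps $1,\dots,t$, divided by $\pi_kM$. The expectation is over transmissions only. Thus $q_k$ is the coverage of community $k$ in units of $M/n$. The *profile* of $S$ is the vector

$$g_k(S)=\frac1{\pi_k|S|}\sum_{i\in S\cap C_k}\theta_i .$$

Under the SBM, profiles lie in $\mathcal P=\{g\ge0:\pi^\top g=1\}$, and proportional allocation is $g=\mathbf 1$.

### 2.3 Fairness with and without labels

An *objective* is a function $\Phi(q)$ that is continuous on nonzero nonnegative vectors. Examples are the maximin objective $\min_kq_k$ and the welfare $\sum_k\pi_ku(q_k)$ with $u$ continuous and concave. Another is the criterion of Mesner et al. (2023), which in our units is $\pi^\top q$ plus a multiple of the entropy of $q/\sum_kq_k$.

A *label-free rule* chooses $S$ from $A$. It may use randomization, the model parameters and unlimited computation. An *oracle* also sees every $c_i$ and $\theta_i$. The *value* of an objective for either class of rules is the supremum of $\liminf_n\mathbb E\,\Phi(q(S))$. A vector $g$ is *attainable* if, for each $\varepsilon>0$, some label-free rule has $\mathbb P(\|g(S)-g\|>\varepsilon)\to0$.

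## 3 The Label-Free Seeding Algorithm

### 3.1 Approximate spread

To first order, coverage depends on the seeds only through their profile. Let

$$R=\sum_{r=1}^t\kappa^{r-1}\big(B\operatorname{diag}(\pi)\big)^r .$$

**Proposition 1.** *The vectors $q(S)$ are uniformly bounded, and $\max_{|S|=M}\|q(S)-Rg(S)\|\to0$ in probability.*

*Proof.* Decide in advance which ordered pairs would transmit. For $i\notin S$, let $N_i$ count the transmitting self-avoiding paths of length at most $t$ that start in $S$, never return to $S$, and end at $i$. Node $i$ is activated exactly when $N_i\ge1$, and

$$0\le \mathbb EN_i-\mathbb P(N_i\ge1)\le\mathbb E\,N_i(N_i-1).$$

Suppose the union of two distinct such paths has $v$ non-seed nodes besides $i$. Each of its $v+1$ non-seed nodes has an incoming arc, and at least one has two. There are $O(M^2n^v)$ such unions, each present with probability $O(n^{-v-2})$. The right side is therefore $O(M^2/n^2)$, which contributes $O(M/n)$ to $q_k$.

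In $(\pi_kM)^{-1}\sum_{i\in C_k\setminus S}\mathbb EN_i$, a path carries a factor $\theta$ at each end and $\theta^2$ at each intermediate node. This expression is bounded. Letting its non-seed indices range over all nodes changes it by $O(M/n)$. Finally, $n^{-1}\sum_{C_l}\theta_j\to\pi_l$ and $n^{-1}\sum_{C_l}\theta_j^2\to\kappa\pi_l$, and neither sum involves $S$. ∎

### 3.2 Local tests

The *$r$-ball* of a node consists of the nodes within distance $r$ and the edges touching its *interior*, the nodes at distance less than $r$. Its law converges to that of the first $r$ generations of a branching process $\mathcal T$ (Bollobás et al., 2007). In $\mathcal T$, the root has type $(c,\theta)\sim\pi\otimes\nu$. An individual of type $(k,\theta)$ has $\mathrm{Poisson}(\theta T_{kl})$ children with label $l$, whose degree parameters follow the size-biased law $\theta'\nu(d\theta')$.

A *test* $f$ is a $[0,1]$-valued function of the unlabeled $r$-ball, for some fixed $r$. Its *pool* keeps each node with probability equal to its test value. Define

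$$g^f_k=\mathbb E\big[\theta_{\rm root}\,f(\mathcal T)\mid c_{\rm root}=k\big].$$

By size-biasing, $g_l^f$ is also the mean of $f$ on the subtree of a child with label $l$.

The sum of $\theta_i$ over pool members in $C_k$ has mean $(\pi_kg_k^f+o(1))n$. Resampling one node and its edges affects only the nodes within distance $r$ of it, before or after resampling. The Efron–Stein inequality therefore bounds the variance by

$$Cn\,\mathbb E\,|r\text{-ball}|^2, \tag{1}$$

which is $O(n)$. The same argument applies to unweighted counts.

A test with $g^f\neq0$ thus has a pool of linear size with a deterministic limiting profile. Since $M=o(n)$, we can draw prescribed fractions of the seeds uniformly from several pools, skipping repeats. Hence every vector in the closed convex hull of the limiting pool profiles is attainable.

Let $\mathcal K$ be the closure of $\{ag^f:a\ge0,\ f\text{ a test}\}$. It is a convex cone containing $\mathbf 1$. Define

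$$\varphi(h)=\mathbb E\big[\theta e^{\theta h}\big],\qquad F(g)=\varphi\big(T(g-\mathbf 1)\big).$$

The map $F$ is the offspring generating function of a non-root individual. We will also evaluate it at arguments above $\mathbf 1$.

**Proposition 2.**

*(a) $F(\mathcal K)\subseteq\mathcal K$.*

*(b) Let $f$ be a test with $h=Tg^f\ne0$, and let $J$ be the set of coordinates where $h$ is largest. There are tests whose limiting pool profiles tend to $\bar\theta\sum_{k\in J}e_k\big/\sum_{k\in J}\pi_k$.*

*Proof.* (a) Let $g=ag^f$ and $f'(\mathcal T)=\prod_j af(\mathcal T_j)$, where the $\mathcal T_j$ are the subtrees of the root's children. The Poisson generating function gives

$$\mathbb E[f'\mid k,\theta]=\exp\{\theta\,(T(g-\mathbf 1))_k\}.$$

Each $\min(f',N)/N$ is a test, so $F(g)\in\mathcal K$ by monotone convergence. Continuity of $F$ extends this to all of $\mathcal K$.

(b) Mark each child $j$ independently with probability $f(\mathcal T_j)$. Let $f_m$ be the conditional probability, given the tree, that exactly $m$ children are marked. For a root of type $(l,\theta)$, the number marked is $\mathrm{Poisson}(\theta h_l)$. Types in the pool of $f_m$ therefore have limiting law proportional to

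$$\pi_l\,e^{-\theta h_l}(\theta h_l)^m\,\nu(d\theta).$$

As $m\to\infty$, this law concentrates on $l\in J$ and $\theta$ near $\bar\theta$. Within $J$ it is proportional to $\pi$. ∎

### 3.3 The seeding algorithm

For the planted partition model, take $f=(1-\gamma)^{D}$, where $D$ is the degree of the root, $\gamma\in[0,1]$ and $0^0=1$. Then $g^f=e^{-\gamma d}$, and

$$(Tg^f)_l=b\,\pi^\top e^{-\gamma d}+e^{-\gamma b}\,x_le^{-\gamma x_l}. \tag{2}$$

The background density does not affect which coordinate is largest, and $xe^{-\gamma x}$ peaks at $x=1/\gamma$. This gives the following rule, with one tuning integer $m$.

1. To target community $k$, set $\gamma=\min(1,1/x_k)$.
2. Mark each non-isolated node $j$ with probability $(1-\gamma)^{D_j-1}$.
3. Let pool $k$ consist of the nodes with exactly $m$ marked neighbors.
4. Draw the seeds in the desired proportions from these pools and from the isolated nodes.

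The running time is linear in the size of the network. The argument for (1) also covers marks shared between neighborhoods, so pool $k$ has the same limiting profile as the pool of $f_m$.

The rule does not require prior knowledge of $K$, $\pi$, $b$ or $x$. We can use subgraph counts, in the spirit of Bickel et al. (2011). The $j$th empirical factorial moment of the degrees estimates $\mu_j=\sum_k\pi_kd_k^j$ with error $O_P(n^{-1/2})$. The number $N$ of distinct $d_k$ is the first index with $\det(\mu_{i+j})_{0\le i,j\le N}=0$. It is estimated consistently by the first empirical determinant below $n^{-1/4}$. The distinct $d_k$ and their total weights are continuous functions of $\mu_0,\dots,\mu_{2N-1}$ (Lindsay, 1989).

If $N=1$, we seed at random. Otherwise $b$ is estimated consistently from

$$\frac1n\sum_{i,j}A_{ij}(D_i-1)(D_j-1)\ \longrightarrow\ \sum_{k,l}\pi_k\pi_lQ_{kl}d_kd_l=\mu_3-b(\mu_2-\mu_1^2).$$

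Generate the marks from fixed uniform variables. Replacing $\gamma$ by a consistent estimate then changes $o_P(n)$ marks, and hence $o_P(n)$ pool members. The limiting profiles are unchanged.

## 4 Results on Planted Partition Networks

Put $y_k=x_ke^{-x_k}$. We first show that a community with a small excess degree can be hidden by a denser one, whatever algorithm is used.

**Proposition 3.** *In the planted partition model, suppose $x_k<x_l$ and $y_k\le y_l$. Then every label-free rule satisfies*

$$x_l\,\mathbb Eg_l(S)\ \ge\ \frac{y_l}{y_k}\,x_k\,\mathbb Eg_k(S)-o(1).$$

*Proof.* The assumptions force $x_k<1$. Write $A$ as the union of an Erdős–Rényi graph with edge probability $b/n$ and an independent graph $H$. The graph $H$ has edges only within communities, with probability $p_j=x_j/(\pi_j(n-b))$ inside $C_j$. Reveal both graphs to the rule. The first is independent of the labels, so $S$ is independent of the labels given $H$.

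Let $\Gamma$ be the component of node $i$ in $H$, let $m=|\Gamma|$, and let $N_j=|C_j\setminus\Gamma|$. Call $i$ *regular* if $\Gamma$ is a tree, $m\le n^{1/10}$, and $|N_j-\pi_jn|\le2n^{2/3}$ for all $j$.

Condition on $H$ and on the labels outside $\Gamma$, which determine whether $i$ is regular. All nodes of $\Gamma$ share one label. For regular $i$, that label is $j$ with probability proportional to

$$\pi_j^m\,p_j^{m-1}(1-p_j)^{mN_j+\binom m2-(m-1)}=(1+o(1))\,(n-b)^{1-m}\,\pi_je^{-x_j}y_j^{m-1},$$

uniformly in $m$. Since $y_k\le y_l$, the odds of $k$ against $l$ are at most $(1+o(1))(\pi_k/\pi_l)e^{x_l-x_k}$. Summing over regular seeds gives

$$\mathbb E|S\cap C_k|\le(1+o(1))\frac{\pi_k}{\pi_l}e^{x_l-x_k}\,\mathbb E|S\cap C_l|+\mathbb E\,\#\{i\in C_k\text{ not regular}\}.$$

Except with probability $O(e^{-cn^{1/3}})$, all community sizes are within $n^{2/3}$ of their means. In that case $H$ restricted to $C_k$ is an Erdős–Rényi graph of mean degree $x_k+o(1)<1$. In such a graph, the expected number of nodes in components that contain a cycle or exceed $n^{1/10}$ nodes is $O(1)$ (see Janson et al., 2000, Chapter 5). Dividing by $\pi_kM$ gives $\mathbb Eg_k\le e^{x_l-x_k}\mathbb Eg_l+o(1)$, which is the claim. ∎

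Let $x'$ be the smallest excess degree greater than $x_1$, and put

$$y'=x'e^{-x'},\qquad \Lambda=\frac{x'-x_1}{\log x'-\log x_1},\qquad \bar x=\Big(\sum_l\frac{\pi_l}{x_l}\Big)^{-1}.$$

If all $x_k$ are equal, set $\Lambda=\infty$.

**Theorem 4.** *Consider the planted partition model with any fixed $K$, $\pi$, $b$ and $x$.*

*(a) For $t=1$ and uniform transmission, the oracle maximin value is $\beta(b+\bar x)$, and the label-free maximin value is*

$$\beta\left(b+\Big[\sum_{l=1}^K\frac{\pi_l}{x_l}\max\Big(1,\frac{y_l}{y_1}\Big)\Big]^{-1}\right). \tag{3}$$

*The two agree if and only if $\Lambda\ge1$. The profile giving equal coverage is attainable if and only if $\Lambda\ge1$.*

*(b) If $\Lambda<1$ and transmission is uniform, then for every $t$ and every label-free rule,*

$$\liminf_n\ \mathbb E\Big[\max_kq_k(S)-q_1(S)\Big]\ \ge\ \beta\bar x\,(1-y_1/y')\ >\ 0 .$$

*(c) If $\Lambda>1$, every $g\in\mathcal P$ with $g_k=g_l$ whenever $x_k=x_l$ is attainable. If the $x_k$ are distinct, the label-free and oracle values agree for every $B$, $t$ and objective. With ties, they agree for every $t$ under uniform transmission, for the maximin and concave welfare objectives.*

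*The label-free values in (a) and (c) are approached by the rule of Section 3.3 as $m\to\infty$.*

*Proof.* The sign of $\Lambda-1$ is that of $y_1-y'$. If $\Lambda\ge1$, then $x'>\Lambda\ge1$, so $y_l\le y'\le y_1$ whenever $x_l>x_1$. Hence $\Lambda\ge1$ exactly when $y_1=\max_ly_l$.

By (2) and Proposition 2(b), pool $k$ concentrates on the communities $\{l:x_l=x_k\}$, in proportion to their sizes, whenever $x_k\ge1$. If $\Lambda>1$, the only remaining case is $x_k=x_1<1$. There the same conclusion holds with $\gamma=1$, since $y_1>y_l$ for $x_l>x_1$.

(a) Here $(Rg)_k=\beta(b+x_kg_k)$. Every $g\in\mathcal P$ satisfies $\sum_l(\pi_l/x_l)\,x_lg_l=1$. Thus $\min_lx_lg_l\le\bar x$, with equality only for $g_l=\bar x/x_l$. This is also the only profile giving equal coverage, and it yields the oracle value.

For a label-free rule, put $z_l=x_l\mathbb Eg_l(S)$ and $\zeta=\min_lz_l$. Proposition 3 with $k=1$ gives $z_l\ge\zeta\max(1,y_l/y_1)-o(1)$ for all $l$. Substitute this into $\sum_l\pi_lz_l/x_l=1$. Since $\mathbb E\min_lx_lg_l(S)\le\zeta$, Proposition 1 shows that (3) is an upper bound.

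The bound is met by the profile proportional to

$$\frac{\max(y_1,y_l)}{x_l}=e^{-x_l}+\frac{(y_1-y_l)_+}{x_l}.$$

The first term is proportional to the profile of the isolated nodes. The second is constant on ties and vanishes unless $x_l>1$, so the pools supply it. This proves (3), and both equivalences follow.

(b) Let $l$ maximize $z_l$. Then $z_l\ge\bar x$, and Proposition 3 gives $z_1\le(y_1/y')z_l+o(1)$. With $g=\mathbb Eg(S)$,

$$(Tg)_l-(Tg)_1=z_l-z_1\ge\bar x(1-y_1/y')-o(1).$$

By induction, $(T^{r+1}g)_l-(T^{r+1}g)_1=x_l(T^rg)_l-x_1(T^rg)_1\ge0$ for all $r\ge1$. Now apply Proposition 1 with $R=\sum_{r\le t}\beta^rT^r$.

(c) Mixing the pools gives every profile that is constant on ties. Without ties this is all of $\mathcal P$, and Proposition 1 gives equality of the values.

With ties, let $\Pi$ replace each coordinate by its $\pi$-weighted average over the tied communities. It commutes with $T$, so under uniform transmission $R\Pi g=\Pi Rg$. The profile $\Pi g$ is attainable, and averaging lowers neither the minimum coverage nor a concave welfare. ∎

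Below the threshold, the relative loss can be arbitrarily large. Take $K=2$, $b=0$, $x_2=1$ and $\pi_1=x_1^2$, and let $x_1\to0$. The oracle value tends to $\beta$, while (3) tends to 0.

Above the threshold, no fixed amount of background causes any loss. As $b$ increases, the leading eigenvalue of $T$ diverges and the others stay bounded. These models therefore include ones arbitrarily far below the Kesten–Stigum threshold.

## 5 Results on General Block Models

### 5.1 A condition that does not depend on the background

We now allow general $Q$ and unobserved degree parameters, and treat $\pi$, $Q$ and $\nu$ as known. We use two conditions.

- **(G)** The vectors $\mathbf 1,T\mathbf 1,\dots,T^{K-1}\mathbf 1$ span $\mathbb R^K$.
- **(C)** There are a vector $a$ and a nonnegative matrix $Z$ with spectral radius less than $\kappa$ such that $TZ=I_K+\mathbf 1a^\top$.

Adding a constant $b$ to all entries of $Q$ adds $b\mathbf 1\pi^\top$ to $T$, which changes neither condition.

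Condition (G) is Kalman's rank condition from control theory. It fails only on the zero set of a nonzero polynomial in $Q$, so it holds for almost every $Q$.

Condition (C) requires sufficiently strong communities. If $Q$ has planted partition form, we may take $Z=\operatorname{diag}(1/x_k)$. Both conditions then hold when the $x_k$ are distinct and $\kappa x_k>1$ for all $k$, which is the percolation condition for each community's own edges.

More generally, suppose $T$ is invertible and $T^{-1}\mathbf 1$ is positive. This says that the oracle can equalize one-step coverage under uniform transmission while seeding every community. Then $Z=T^{-1}+T^{-1}\mathbf 1a^\top$ is nonnegative for large $a$. Hence (C) holds for $sQ+b\mathbf 1\mathbf 1^\top$ once $s$ exceeds a constant independent of $b$.

**Theorem 5.** *In a DCSBM satisfying (G) and (C), every profile in $\bar\theta\mathcal P$ is attainable using local tests. The label-free and oracle values agree for every $B$, every $t$, and every objective with $\Phi(sq)\ge\Phi(q)$ for all $s\ge1$.*

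The objectives covered include maximin, increasing welfare functions, and coverage plus entropy. The proof first shows that tests can tilt the label distribution slightly in any direction, and then amplifies the tilt.

*Proof.* We claim that $\mathbf 1$ is interior to $\mathcal K$. Otherwise some nonzero linear functional $\ell$ is nonnegative on $\mathcal K$ and vanishes at $\mathbf 1$. The map $F$ fixes $\mathbf 1$ and has derivative $\kappa T$ there. Write $F^r$ for its $r$th iterate. By Proposition 2(a), for each $r\ge0$ the function

$$s\mapsto\ell\big(F^r((1+s)\mathbf 1)\big)$$

is nonnegative for $s>-1$ and vanishes at $s=0$. Its derivative $\kappa^r\ell(T^r\mathbf 1)$ at 0 must vanish. By (G), $\ell=0$, a contradiction.

The off-diagonal entries of $TZ$ are nonnegative, so $a\ge0$. Choose $\omega$ strictly between the spectral radius of $Z$ and $\kappa$, and set $w^\top=\mathbf 1^\top\sum_{j\ge0}(Z/\omega)^j$. Then $w>0$ and $w^\top Z\le\omega w^\top$. By the claim, for some $s>0$,

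$$\mathbf 1+v\in\mathcal K\quad\text{for all }v\ge0\text{ with }w^\top v\le s. \tag{4}$$

Fix $k$, and take $u=s/(\omega w_k)$ and $v=uZe_k$. Then $w^\top v\le s$ and $Tv=ue_k+ua_k\mathbf 1$. Therefore $\mathcal K$ contains

$$\frac{F(\mathbf 1+v)}{\varphi(ua_k)}=\mathbf 1+\left(\frac{\varphi(ua_k+u)}{\varphi(ua_k)}-1\right)e_k .$$

The function $\log\varphi$ is convex with slope $\kappa$ at 0, so the coefficient of $e_k$ is at least $e^{\kappa u}-1\ge\kappa u$. By convexity of $\mathcal K$, it contains $\mathbf 1+\kappa s\,e_k/(\omega w_k)$ for every $k$. Thus (4) holds with $\kappa s/\omega$ in place of $s$. Iterating, it holds for every $s$, and the closed cone $\mathcal K$ is the whole nonnegative orthant.

In particular $Ze_k\in\mathcal K$, and $TZe_k=e_k+a_k\mathbf 1$ has its unique maximum at $k$. The same is then true of $Tg^f$ for some test $f$. Proposition 2(b) gives pools with profiles tending to $\bar\theta e_k/\pi_k$, and mixing them gives $\bar\theta\mathcal P$.

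Finally, every seed set has $\pi^\top g(S)\le\bar\theta$. Its profile can be scaled up into $\bar\theta\mathcal P$ without lowering $\Phi(Rg)$. Proposition 1 completes the proof. ∎

The constant in (C) cannot be improved in general. In a planted partition model with $x_1<x_2<1$ both near 1, the spectral radius of $Z$ is near $\kappa=1$, yet Theorem 4 shows that the conclusion fails.

### 5.2 The optimal error rate

We next determine how accurately seeds can be placed in a chosen community. For positive $Q$, let

$$\Delta_k=\max_{\rho}\ \min_{l\ne k}\ \sum_j\rho_j\log\frac{Q_{kj}}{Q_{lj}},$$

where $\rho$ ranges over probability vectors. When $Q$ has planted partition form, $\Delta_k=\log(Q_{kk}/b)$.

**Theorem 6.** *Suppose (G) and (C) hold and all entries of $Q$ are positive. Then $\Delta_k>0$, and the minimum over label-free rules satisfies*

$$\min\ \frac{\mathbb E|S\setminus C_k|}{M}=\exp\Big\{-(\Delta_k+o(1))\frac{L}{\log L}\Big\}.$$

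The proof uses two devices familiar from minimax community detection: revealing all other labels for the lower bound, and refining a preliminary estimate for the upper bound (Zhang and Zhou, 2016; Gao et al., 2017).

*Proof. Lower bound.* Condition on $A$, all degree parameters, and all labels except $c_i$. Absent edges contribute a bounded factor to the likelihood ratio. Hence the odds of $c_i=l$ against $c_i=k$ are at least

$$c\prod_{j:A_{ij}=1}\frac{Q_{lc_j}}{Q_{kc_j}} .$$

For some $l\ne k$ this is at least $ce^{-\Delta_kD_i}$. It follows that

$$\mathbb E|S\setminus C_k|\ge c\,\mathbb E\sum_{i\in S}\min(1,e^{-\Delta_kD_i}).$$

If $\Delta_k\le0$, this contradicts Theorem 5, so $\Delta_k>0$.

Let $m=\lceil(1+\varepsilon)L/\log L\rceil$. The expected number of nodes of degree at least $m$ is at most $nC^m/m!=o(M)$. The last display is therefore at least $cMe^{-\Delta_km}$ for large $n$. Let $\varepsilon\to0$.

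*Upper bound.* Set aside $\lfloor\eta n\rfloor$ nodes as candidates, with $\eta>0$ small enough that $(1-\eta)Q$ still satisfies (C). It also satisfies (G). Fix $\delta>0$, and apply the proof of Theorem 5 to the network on the remaining nodes to obtain pools $V_1,\dots,V_K$. Make them disjoint by allowing each node into only one pool, chosen uniformly at random.

Put $z^j_l=n^{-1}\sum_{i\in V_j\cap C_l}\theta_i$. By (1), with probability $1-O(1/n)$, each $\|z^j\|_1$ is bounded below and $z^j/\|z^j\|_1$ is within $\delta$ of $e_j$. Condition on the remaining network, its node types and the pools, and assume this event.

Let $\rho$ attain $\Delta_k$. Put $m=\lfloor(1-\varepsilon)L/\log L\rfloor$ and $m_j=\lfloor\rho_jm\rfloor$. Accept a candidate if it has exactly $m_j$ neighbors in $V_j$ for every $j$. Acceptances are independent. Since $m\le\log n$ and edge probabilities are $O(1/n)$, a candidate with label $l$ is accepted with probability

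$$P_l=(1+o(1))\int\prod_je^{-\theta(Qz^j)_l}\frac{(\theta(Qz^j)_l)^{m_j}}{m_j!}\,\nu(d\theta).$$

The exponential factors are bounded above and below. Hence, for $l\ne k$,

$$P_l/P_k\le Ce^{-m(\Delta_k-O(\delta))},\qquad P_k\ge c^m/m!=e^{-(1-\varepsilon+o(1))L}.$$

The number accepted is binomial with mean at least $Me^{\varepsilon L/2}$. By Chernoff's bound, it is at least $M$ except with probability $O(e^{-L})$. Choose $M$ accepted candidates at random. Each lies outside $C_k$ with probability at most $\sum_{l\ne k}\pi_lP_l/(\pi_kP_k)$. Both exceptional probabilities are $O(e^{-L})$, since $1/n\le e^{-L}$. Letting $\delta,\varepsilon\to0$ proves the theorem. ∎

The same construction handles one-step spread on the observed network.

**Corollary 7.** *Under the assumptions of Theorem 6, let the message travel for one step along the edges of $A$ itself, each with probability $\beta$. Some label-free rule activates, in expectation, at least $(\pi_k-o(1))\beta ML/\log L$ nodes of $C_k$ for every $k$. No rule, even with labels, activates more than $(1+o(1))\beta ML/\log L$ nodes in total in expectation.*

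*Proof.* Use the upper bound construction with $\rho=\pi$. Given the seeds and their types, their neighbor sets in $V_j$ are independent. Edge odds differ by bounded factors, so each node of $V_j$ belongs to a given seed's neighbor set with probability $O(m_j/|V_j|)$. An expected fraction $O(\delta)$ of these neighbors thus lies outside $C_j$. The expected number of repeats is $O(M^2m^2/n)=o(Mm)$. Let $\delta,\varepsilon\to0$ slowly.

For the converse, take $m=\lceil(1+\varepsilon)L/\log L\rceil$. Then $\sum_{i\in S}D_i\le Mm+\sum_iD_iI(D_i>m)$, and the last sum has mean $o(M)$. ∎

### 5.3 Growing background density

So far $b$ has been fixed. To see how the budget must shrink as $b$ grows, consider the SBM with $Q=Q_0+b\mathbf 1\mathbf 1^\top$ and $b\to\infty$. Here $Q_0$ is any fixed symmetric nonnegative matrix, and neither (G) nor (C) is assumed. Put $T_0=Q_0\operatorname{diag}(\pi)$ and $\sigma(h)=e^h/\pi^\top e^h$, and define

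$$\mathcal G_0=\{\mathbf 1\},\qquad \mathcal G_{r+1}=\overline{\operatorname{conv}}\,\big\{\sigma\big(T_0(ug-\mathbf 1)\big):g\in\mathcal G_r,\ u\ge0\big\}.$$

Define $\widehat{\mathcal G}_r$ by the same recursion, except that the hull at level $r+1$ also includes $e_k/\pi_k$ whenever $k$ maximizes $T_0g$ for some $g\in\widehat{\mathcal G}_r$.

If $k$ is the sole maximizer, that point already arises by letting $u\to\infty$. Thus $\mathcal G_r=\widehat{\mathcal G}_r$ under the following *no-tie condition*: for each $s<r$, any coordinate that maximizes $T_0g$ somewhere on $\mathcal G_s$ is the sole maximizer somewhere on $\mathcal G_s$.

**Theorem 8.** *Let $b\to\infty$ with $b\le\log n$, let $M\ge n^\eta$ for some $\eta>0$, and fix $r\ge0$.*

*(a) If $L/b^r\to\infty$, every profile in $\mathcal G_r$ is attainable from $r$-balls.*

*(b) If $L/b^{r+1}\to0$, the distance from $\mathbb Eg(S)$ to $\widehat{\mathcal G}_r$ tends to zero for every label-free rule. This part does not require $L\to\infty$.*

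*In particular, if $b^r\ll L\ll b^{r+1}$ and the no-tie condition holds, the attainable set is exactly $\mathcal G_r$.*

The proof compares inference on a ball with and without its boundary labels, as in Mossel et al. (2015) and Mossel and Xu (2016). Here the comparison must cover balls as rare as $M/n$.

*Proof.* In $\mathcal T$, write the posterior probability of label $k$ at a node $v$, given its subtree, as $\pi_kg_v(k)$. In the last observed generation, $g_v=\mathbf 1$ if the label is hidden and $g_v=e_l/\pi_l$ if it is revealed to be $l$. Suppose $v$ has $ub$ children $w$, and let $\bar g$ be the average of their vectors. Bayes' rule gives

$$g_v=\sigma\Big(-T_0\mathbf 1+\sum_w\log(\mathbf 1+T_0g_w/b)\Big)=\sigma\big(T_0(u\bar g-\mathbf 1)+O(u/b)\big). \tag{5}$$

We use three facts about balls of fixed radius. Call a tree *small* if it has at most $n^{1/10}$ nodes.

1. A ball is a small tree except with probability $n^{-1+o(1)}$. This follows from a first-moment count of nearby cycles and a Chernoff bound on the degrees.
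2. Each small labeled tree has probability $1+o(1)$ times its probability in $\mathcal T$, uniformly. Indeed, each non-root node has $(1+O(n^{-9/10}))n$ placements, each edge contributes an entry of $Q/n$, and absent edges contribute $(1+o(1))\exp(-\sum_{v\text{ interior}}d_{c_v})$.
3. Suppose the ball is a small tree and the label counts outside its interior are within $2n^{2/3}$ of $n\pi$. Given $A$ and those labels, the posterior of the root agrees up to $o(1)$ with (5), started from the revealed boundary labels. This holds because absent edges contribute $\exp(-d_{c_v}+O(bn^{-1/3}))$ for each interior node $v$.

(a) We claim that each $g\in\mathcal G_r$ can be approximated by a finite mixture $\sum_j\alpha_jg^j$ with the following property. Each $g^j$ is the limit of the root vectors of unlabeled trees $\tau_j=\tau_j(b)$, observed to depth $r$, with $O(b^r)$ nodes and probability $\mathbb P(\tau_j)\ge e^{-O(b^r)}$ in $\mathcal T$.

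For $r=0$, take a single node. Given such a mixture at level $r$ and $u\ge0$, attach $n_j=\lfloor u\alpha_jb\rfloor$ copies of each $\tau_j$ to a new root. By (5), the new root vector tends to $\sigma(T_0(u\sum_j\alpha_jg^j-\mathbf 1))$. With $D=\sum_jn_j$, the new tree has probability at least

$$e^{-2b}\,\frac{b^D}{D!}\prod_j\mathbb P(\tau_j)^{n_j}\ \ge\ e^{-O(b^{r+1})}.$$

Taking mixtures proves the claim at level $r+1$.

Now pool the nodes whose $r$-ball is $\tau_j$. By fact 2, the expected pool size is at least $ne^{-o(L)}$, which is $n^{1-o(1)}$ and much larger than $M$. By (1), the label counts in the pool have variance at most $n^{1+o(1)}$. Its profile therefore tends to $g^j$, and mixing the pools proves (a).

(b) Use the norm $\sum_k\pi_k|g_k|$, in which $\mathcal P$ has diameter 2. We first prove a continuity statement. For every $s$ and $\varepsilon>0$ there is $\delta>0$ such that, for large $b$,

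$$u\le\delta\ \text{ or }\ \operatorname{dist}(\bar g,\widehat{\mathcal G}_s)\le\delta\quad\Longrightarrow\quad\operatorname{dist}(g_v,\widehat{\mathcal G}_{s+1})\le\varepsilon. \tag{6}$$

Otherwise take counterexamples with $\delta\to0$ and $b\to\infty$, along which $\bar g\to g$ and $u$ converges in $[0,\infty]$. If $u\to0$, then $g_v\to\sigma(-T_0\mathbf 1)\in\widehat{\mathcal G}_{s+1}$. In the remaining cases $g\in\widehat{\mathcal G}_s$. A finite limit of $u$ then gives a generator of $\widehat{\mathcal G}_{s+1}$. If $u\to\infty$, every limit point of $g_v$ is supported on the maximizers of $T_0g$, and so lies in $\widehat{\mathcal G}_{s+1}$. Each case is a contradiction.

Reveal the labels at depth $r+1$, and give a node at depth $r-s$ the *height* $s$. Set $\varepsilon_r=\varepsilon$. Working downward, obtain $\delta_s$ from (6) with tolerance $\varepsilon_{s+1}$, and set $\varepsilon_s=\delta_s/2$. Call a node of height $s$ *bad* if $\operatorname{dist}(g_v,\widehat{\mathcal G}_s)>\varepsilon_s$. Let $p_s$ be the largest probability of this event in $\mathcal T$, given the node's label.

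At height 0, the $l$th coordinate of $u\bar g$ is $N_l/(b\pi_l)$, where $N_l$ is Poisson with mean $b\pi_l+O(1)$. Chernoff's bound and (5) give $p_0\le e^{-cb}$.

By (6) and convexity, a bad node of height $s+1$ has more than $\delta_sb$ children, and more than a fraction $\delta_s/4$ of them are bad. The number of bad children is Poisson with mean at most $2bp_s$. Hence, for large $b$,

$$p_{s+1}\le(2bp_s)^{\delta_s^2b/4},$$

and by induction $p_r\le e^{-cb^{r+1}}$.

By facts 1 and 2, the expected number of nodes that are bad roots, or to which fact 3 does not apply, is at most

$$2ne^{-cb^{r+1}}+n^{o(1)}=o(M).$$

Whether $i\in S$ depends only on $A$ and independent randomness. In $\mathbb Eg(S)$ we may therefore replace the label of each seed by its posterior given $A$ and the labels outside the interior of its $(r+1)$-ball. All but an expected $o(M)$ of the resulting vectors are within $\varepsilon+o(1)$ of the convex set $\widehat{\mathcal G}_r$. Since $\varepsilon$ is arbitrary, (b) follows. ∎

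Part (b) with $r=0$ applies to the usual two-stage approach. Suppose we estimate communities of linear size by any method and sample seeds uniformly within them. As $b\to\infty$ with $b\le\log n$, the expected profile tends to $\mathbf 1$, the profile of random seeding.

The same networks can still allow every allocation. For a planted partition with distinct $x_k$ and $\Lambda>1$, the set $\mathcal G_1$ contains $\sigma(-\gamma x)$ for all $\gamma\le1$. The calculation following (2) then gives $\mathcal G_2=\mathcal P$. Every profile is thus attainable as long as $b^2\ll\log(n/M)$.

## 6 Discussion

With a sublinear budget, fair seeding and community detection are limited by different things. Detection compares the signal with the background. In the planted partition model, fairness depends only on the excess degrees of the two weakest classes of communities, and the background determines how selective the planner must be.

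That selectivity is the main practical limitation. Our results are asymptotic, and the pools can be very small when the background is dense or the expected degrees are nearly equal. For fixed parameters, we have an exact threshold only for planted partitions. Condition (C) is sufficient but not necessary, and Section 5 assumes known parameters. Budgets proportional to $n$, and longer cascades on the observed network, remain open.

The results also bear on privacy, which is a common reason for not collecting labels. When $\Lambda>1$ and the excess degrees are distinct, the pools that make fairness possible identify a positive fraction of each community with precision as close to one as desired. Adding random edges at any fixed average degree only increases $b$, so it does not prevent this.
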